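# A delay loop with one neuron is a Universal Approximator

Claude

*Autonomous unpublished manuscript*

## Abstract

A time-delay reservoir consists of one nonlinear node, one feedback loop of delay $\tau>0$, an input mask of period $T$ and a linear readout. We prove that a single such device, with its nonlinearity, feedback gain, delay and period all fixed, uniformly approximates every fading-memory filter of a scalar input if and only if $\tau<2T$. Only the mask and the readout depend on the target. The same threshold governs $L^p$ approximation for inputs of any dimension. For scalar inputs, $\tau=T$ and a generic smooth node, a random multi-level mask suffices. Earlier universality results need freely chosen connections, a nonlinear readout, or many modulated loops.

## 1 Introduction

Reservoir computing learns maps between time series by driving a dynamical system with the input and fitting a linear readout. One of its most widely used physical forms is the time-delay reservoir of Appeltant et al. [1]. It replaces the network by a single nonlinear node whose output returns through a delay line, and it has been built in electronics and in optics [1, 2, 3].

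Universal approximation is known for several other reservoirs. Linear systems with polynomial readouts approximate every filter with fading memory [4]. Echo state networks do so with linear readouts, uniformly [5] and in $L^p$ [6], when their connections can be chosen freely. A linear ring suffices if the readout is nonlinear [7]. A single neuron can emulate general networks when it has many delay loops whose gains are modulated separately [8, 9].

The device of [1] has one loop, a constant gain and a linear readout, so none of these results applies to it. Without feedback it reduces to a static one-hidden-layer network [10]. With feedback, its memory has been studied through approximate models [11], numerically [12] and by control-theoretic methods [13]. To our knowledge, the following question has remained open:

*Is one node with one delay loop a universal approximator, and for which delays?*

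Lin and Jegelka [14] proved that ResNets with one neuron per hidden layer are universal. There, the identity path carries the state while a single neuron acts many times. The network first computes a scalar fingerprint of the grid cell containing the input. It then corrects function values in an order that protects earlier corrections.

A delay node has the same structure: an Euler step $x\leftarrow(1-\theta)x+\theta f(\cdots)$ is a one-neuron residual block, with the node's inertia as the identity path. Our corrections are also ordered, by the age of the inputs. For $L^p$ approximation with $\tau>T$, we use the fingerprint to pass a vector input through the scalar state.

**Contributions.** For inputs of dimension $d$, we show the following.

- The device is universal in $L^p$ if and only if $\tau<2T$.
- It is uniformly universal if $\tau<(1+1/d)T$. For $d=1,2$ this condition is also necessary.
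- In the setting of [1], with $\tau=T$, scalar inputs and a constant offset, the mask can be drawn at random.

We now define the model. An input history is $u=(u_0,u_1,\dots)\in\mathcal U=V^{\mathbb N}$, where $V=[-1,1]^d$ and $u_0$ is the most recent value. *Cycle* $k$ is the interval $[-kT,(1-k)T)$, and we set $\bar u(t)=u_k$ on it.

A *mask* with $N$ slots is a $T$-periodic function $(\mu(t),\beta(t))\in\mathbb R^d\times\mathbb R$ that is constant between consecutive multiples of $T/N$. The offset $\beta(t)$ acts as a bias, as in [15]. The state $x$ is the bounded solution on $(-\infty,T]$ of
$$\dot x(t)=-x(t)+f\big(r\,x(t-\tau)+\mu(t)\cdot\bar u(t)+\beta(t)\big),\tag{1}$$
and the output is
$$R(u)=c_0+\sum_{i=1}^N c_i\,x(iT/N).$$

Throughout, $\tau,T>0$ are fixed, $f$ is bounded, Lipschitz and nonconstant, and $0<\kappa:=|r|\operatorname{Lip}(f)<1$. This covers $\tanh$, the Ikeda nonlinearity $\sin^2$ and the Mackey–Glass nonlinearity $z/(1+|z|^a)$, $a\ge1$. The condition $\kappa<1$ makes the bounded solution unique.

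We give $\mathcal U$ the product topology. Causal time-invariant filters with fading memory then correspond to functions $H\in C(\mathcal U)$ [5]. Approximating $H$ uniformly approximates the filter at all times.

## 2 A motivating example

Take $d=1$, $\tau=T$ and $f$ smooth, and consider the target $u_0u_1$. A linear readout can form finite differences of $x$, so it can approximate
$$\dot x+x=f\big(rx(t-T)+\mu u_0+\beta\big).$$
Where the mask is constant, one more derivative gives
$$r\,f'\big(rx(t-T)+\mu u_0+\beta\big)\,\Big[f\big(rx(t-2T)+\mu u_1+\beta\big)-x(t-T)\Big].$$
If $x$ stays near a rest value, this is nearly a function of $u_0$ times a function of $u_1$. Each further derivative reaches one cycle further back.

However, the same mask value multiplies every input, and higher derivatives contain many unwanted terms. Universality can also fail outright. Below, $u_k^1$ is the first coordinate of $u_k$.

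**Proposition 2.1.** *The following hold for every $N$ and every readout.*

*(a) If $\tau\ge2T$ and the input coordinates are independent uniform signs, then $\mathbb E|R(u)-u_0^1u_1^1|\ge1$ for every mask.*

*(b) If $d\ge2$ and $\tau\ge3T/2$, then $\sup_u|R(u)-u_0^1\langle u_1,u_2\rangle|\ge1/4$ for every mask.*

*(c) Let $\tau\ge T$. Fix a constant offset and a set of $q$ allowed values of $\mu$. Then the functions $v\mapsto R(v,0,0,\dots)$ lie in a fixed space of dimension at most $q+1$.*

The proof is in Appendix E. By (c), the usual binary mask with a fixed amplitude is never universal in this regime, however many slots it has.

## 3 Universal approximation theorem

**Theorem 3.1 (Universal approximation by one delay loop).** *Fix $f,r,\tau,T,d$ as above, and let $\epsilon>0$.*

*(a) If $\tau<(1+1/d)T$, then for every $H\in C(\mathcal U)$ there are a mask and a readout with*
$$\sup_{u\in\mathcal U}|H(u)-R(u)|\le\epsilon.$$

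*(b) If $\tau<2T$, then for every Borel probability measure $\mathbb P$ on $\mathcal U$, every $1\le p<\infty$ and every $H\in L^p(\mathbb P)$, there are a mask and a readout with $\|H-R\|_{L^p(\mathbb P)}\le\epsilon$.*

By Proposition 2.1, the threshold in (b) is sharp for every $d$, and the threshold in (a) is sharp for $d\le2$.

**Outline of the proof.** Choose $t_0\in(0,T)$ and call the times $t_j=t_0-j\tau$ *taps*. Write
$$z_j=x(t_j),\qquad v_j=\bar u(t_j),\qquad y_{j+1}=(z_{j+1},v_j)\qquad(j\ge0).$$
We show that a short burst in the mask lets the readout approximate any continuous function of $y_1,\dots,y_n$, while hardly changing the state. If $\tau\le T$, every input is some $v_j$ and we are done. Otherwise the taps skip some cycles, and we use the rest of the mask to store the skipped inputs in the $z_j$.

**Sketch of the proof when $\tau\le T$.** Call $(z,v)\mapsto f(rz+\mu\cdot v+\beta)$ a *neuron*. Let $\mathcal G$ be the closed convex hull of the neurons, for locally uniform convergence on $\mathbb R\times V$. A *program* is a $T$-periodic step function $t\mapsto G_t\in\mathcal G$ with finitely many pieces per period. Its state is the bounded solution of
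$$\dot x(t)=-x(t)+G_t\big(x(t-\tau),\bar u(t)\big).$$
Let $\overline{\mathcal R}$ be the uniform closure of the set of outputs $R$.

**Proposition 3.2 (Basic operations).**

*(a) Averaging: if $x$ is the state of a program and $s_1,\dots,s_k\in(0,T]$, then every affine function of $x(s_1),\dots,x(s_k)$ lies in $\overline{\mathcal R}$.*

*(b) Switching off: $\mathcal G$ contains a constant.*

*(c) Smoothing: there is a nonconstant entire function $\tilde f$, real and bounded on $\mathbb R$, with $\tilde f(rz+\mu\cdot v+\beta)\in\mathcal G$ for all $\mu,\beta$.*

Suppose that a program uses the same smooth $G$ at all taps. As time advances, the tap values then follow the vector field
$$Z_G=X_G-E,\qquad X_G=\sum_{j\ge0}G(y_{j+1})\,\partial_{z_j},\qquad E=\sum_{j\ge0}z_j\,\partial_{z_j}.\tag{2}$$
We build a burst sequentially so that the readout can extract any prescribed finite list of derivatives $Z_{G_1}\cdots Z_{G_n}z_0$.

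In each such derivative, the oldest variable $y_n$ occurs in only one term, which is a product with one adjustable factor for each $y_j$. We use these terms to fit the dependence on $y_n$. The resulting error involves only newer variables, so we can correct it without undoing the fit.

Several tools here are classical. Averaging is the chattering principle of control theory [16], and extraction uses the Chen–Fliess expansion [17, 18]. Iterated integrals have been used for reservoirs in [19], and commutators for residual networks in [20].

**Extension to longer delays.** If $\tau<2T$, at most one cycle is skipped between consecutive taps. With the feedback almost switched off, inertia carries one number $g(u_k)$ from that cycle to the next tap. We take $g$ to be the grid indicator function of [14], whose level sets identify grid cells. This proves (b). If $\tau<(1+1/d)T$, each skipped input has $d$ taps available, and weak feedback distributes its coordinates among them. This proves (a). See Appendix C.

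**Random masks.** In practice the offset is often a constant $b$, and the mask is not designed. Let $x^*$ be the unique solution of $x^*=f(rx^*+b)$, and let $\zeta=rx^*+b$.

**Theorem 3.3.** *Let $d=1$, $\tau=T$ and $\beta\equiv b$. Suppose that $f$ is smooth and $f^{(k)}(\zeta)\ne0$ for all $k\ge1$. For every $H\in C(\mathcal U)$ and $\epsilon>0$ there is $q$ with the following property.*

*Let $A\subset\mathbb R$ be any finite set with $|A|\ge q$, and let $\gamma>0$ be small enough. Draw $\mu_1,\mu_2,\dots$ independently and uniformly from $\gamma A$. Then almost surely, for all large $N$, the mask $(\mu_1,\dots,\mu_N)$ admits a readout with $\sup_u|H(u)-R(u)|\le\epsilon$.*

For real-analytic $f$, the hypothesis holds for all but countably many $b$, because $b=\zeta-rf(\zeta)$. For $f=\sin^2$, it says that $\zeta\notin\frac\pi4\mathbb Z$.

**Number of slots.** For a polynomial target, the proof of Theorem 3.3 gives an error of $O(\gamma)+O_\gamma(1/N)$ once the mask contains a certain fixed word. The readout weights are then polynomial in $N$. We have not optimized the length of the word or the constants.

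## 4 Discussion and concluding remarks

**One loop versus many.** The additional loops and modulated gains of [8, 9] are not needed for universality. The delay line need not grow with the accuracy either. The resources that grow are the time resolution and the set of values of the mask.

**Why does the ratio $\tau/T$ matter?** Numerical work finds that memory capacity depends strongly on this ratio [12]. Our results identify an exact boundary. Below $2$, every scalar fading-memory task can be approximated. From $2$ onwards, the product of the last two inputs cannot.

**Precision.** The theorems concern a noiseless device. Our readouts amplify small differences, so they give no guarantee at a fixed noise level or bandwidth.

**Remaining cases.** For $d\ge3$, we do not settle uniform approximation when $(1+1/d)T\le\tau<3T/2$. Random masks with $\tau\neq T$ and gains with $\kappa\ge1$ are also not treated.

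## A Notation and preliminaries

All $O(\cdot)$ bounds are uniform in time and in the input. We use the classical approximation theorem in the following form.

**Theorem A.1 ([21]).** *If $\sigma:\mathbb R\to\mathbb R$ is continuous and not a polynomial, then the functions $y\mapsto\sigma(w\cdot y+\beta)$ span a dense subspace of $C(K)$ for every compact $K\subset\mathbb R^n$.*

Let $B=\|f\|_\infty$. Every $G\in\mathcal G$ is continuous, bounded by $B$ and $\kappa$-Lipschitz in $z$. The state of a program is therefore the unique fixed point of the $\kappa$-contraction
$$x\longmapsto\int_{-\infty}^te^{s-t}\,G_s\big(x(s-\tau),\bar u(s)\big)\,ds$$
on bounded continuous functions on $(-\infty,T]$. It satisfies $|x|\le B$ and $|\dot x|\le2B$. Each $x(t)$ is continuous in $u$ and depends only on the input before time $t$, since the Picard iterates have these properties and converge uniformly.

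If $x,x'$ are the states of programs $G,G'$, the contraction property gives
$$\|x'-x\|_\infty\le\frac1{1-\kappa}\sup_t\left|\int_{-\infty}^te^{s-t}(G'_s-G_s)\big(x(s-\tau),\bar u(s)\big)\,ds\right|.\tag{3}$$
In particular, changing a program on a set of measure $\ell$ per period changes its state by $O(\ell)$.

**Proof of Proposition 3.2.** (a) By (3), we may assume that each piece of the program is a finite convex combination $\sum_i\lambda_ig_i$ of neurons. Partition the period into intervals of length at most $h\le 1$ on which the program is constant. On each interval, use $g_i$ alone for a fraction $\lambda_i$ of the time.

Let $J\subset(-\infty,t]$ be one of these intervals or a periodic translate. The input is constant on $J$ and $x$ is Lipschitz. Hence $e^{s-t}g_i(x(s-\tau),\bar u(s))$ differs from a constant on $J$ by $O(h)e^{\sup J-t}$. These constants cancel in (3), because $g_i$ has the same total weight on $J$ in both programs. Summing over $J$ gives $O(h)$, and the interval containing $t$ adds $O(h)$.

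For fixed $h$, now round the switching times and the readout times to multiples of $T/N$. This produces a mask and costs a further $O(1/N)$.

(b) The average $g_M(z)=\frac1M\int_0^Mf(rz+\beta)\,d\beta$ lies in $\mathcal G$ and satisfies $|g_M(z)-g_M(0)|\le2B|rz|/M$. Let $M\to\infty$ along a sequence for which $g_M(0)$ converges.

(c) Convolve $f$ with a sufficiently narrow Gaussian. The result is entire, bounded on $\mathbb R$ and nonconstant. It is a uniform limit of convex combinations of translates of $f$. ∎

Subtracting the constant in (b) from $f$ and from $x$ only shifts $\beta$ and $c_0$. In Appendices B and C we therefore assume that $0\in\mathcal G$. Lemmas B.1 and B.2 do not use this normalization.

## B Warm up: short delays

In this section, $z_j\in\mathbb R$ and $v_j\in V$ are first treated as independent variables. The operators (2) act on smooth functions of finitely many of them. For a word $w=G_1\cdots G_k$ whose letters are smooth functions, put $Z_w=Z_{G_1}\cdots Z_{G_k}$. Then $Z_wz_0$ depends only on $z_0,y_1,\dots,y_k$.

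**Lemma B.1 (Extraction).** *Let $\Sigma\subset\mathcal G$ be a finite set of smooth functions. Let $P$ be a linear combination of $1$ and the functions $Z_wz_0$, for words $w$ over $\Sigma$ with $|w|\le n$. There is a word $a_1\cdots a_K$ over $\Sigma$ with the following property.*

*Suppose that for each $j=0,\dots,n$:*

- *the window $[t_j,t_j+K\theta)$ lies in one cycle;*
- *the program equals $a_i$ on $[t_j+(i-1)\theta,\,t_j+i\theta)$, for $i=1,\dots,K$.*

*Then an affine function of $x(t_0),x(t_0+\theta),\dots,x(t_0+K\theta)$ equals $P(z,v)+O(\theta)$, where $z,v$ are the tap values. The constant does not depend on $t_0$ or on the rest of the program.*

*Proof.* Let $\mathbb T$ be the algebra of noncommutative polynomials in the letters of $\Sigma$, with words longer than $n$ set to zero. The span of all finite products of exponentials $e^a$, $a\in\Sigma$, is a unital subalgebra. It contains $a=\log e^a$, which is a polynomial in the nilpotent element $e^a-1$. So this span is all of $\mathbb T$.

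We construct a word whose prefix products $S_i=e^{a_1}\cdots e^{a_i}$, $0\le i\le K$, span $\mathbb T$. Start with the empty word. If the current prefix products do not span, let $S$ be the last one. Since $S$ is invertible, the elements $Se^{b_1}\cdots e^{b_k}$ span $\mathbb T$, and one of them lies outside the current span. Append $b_1\cdots b_k$. Earlier prefixes are unchanged and the dimension increases, so the process ends.

Let $z_j(s)=x(t_j+s)$, and let $a(s)$ be the letter used at offset $s\in[0,K\theta)$. For $j\le n$,
$$\dot z_j=-z_j+a(s)(z_{j+1},v_j).$$
Thus $\frac d{ds}Q=Z_{a(s)}Q$ for every $Q=Z_wz_0$ with $|w|\le n$. Integrating repeatedly gives
$$z_0(s)=\sum_{|w|\le n}I_w(s)\,(Z_wz_0)(z(0),v)+O(s^{n+1}).$$
Here $I_w(s)$ is the volume of the set of $0<s_1<\dots<s_{|w|}<s$ with $a(s_l)=w_l$ for all $l$. The remainder is uniform because it involves finitely many smooth functions at points with $|z_j|\le B$.

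Counting how many $s_l$ fall in each slot shows that $I_w(i\theta)$ is $\theta^{|w|}$ times the coefficient of $w$ in $S_i$. Choose numbers $c_{w,i}$, independent of $\theta$, with $\sum_ic_{w,i}S_i=w$. Then
$$\theta^{-|w|}\sum_ic_{w,i}\,x(t_0+i\theta)=(Z_wz_0)(z,v)+O(\theta^{n+1-|w|}).$$
Combine these identities with the coefficients of $P$. ∎

**Lemma B.2 (The oldest variable).** *Let $D_i=X_{G_i}-\lambda_iE$, with $G_i$ smooth and $\lambda_i\in\mathbb R$. For $n\ge1$,*
$$D_n\cdots D_1z_0=G_n(y_n)\prod_{j=1}^{n-1}\partial_zG_j(y_j)+Q_n,\tag{4}$$
*where $Q_n$ depends only on $z_0,y_1,\dots,y_{n-1}$. If all $\lambda_i=0$, then $Q_n$ does not depend on $z_0$.*

*Proof.* We have $D_1z_0=G_1(y_1)-\lambda_1z_0$. Let $P_n$ be the left side of (4). In $D_{n+1}P_n$, only the term $G_{n+1}(y_{n+1})\,\partial_{z_n}P_n$ involves $y_{n+1}$. By (4), $\partial_{z_n}P_n=\prod_{j\le n}\partial_zG_j(y_j)$, which completes the induction. The last claim holds because the coefficients of $X_G$ do not involve $z_0$. ∎

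Let $\mathcal O$ be the span of $1$ and all $Z_wz_0$, where each letter of $w$ is either $0$ or of the form $\tilde f(rz+\mu\cdot v+\beta)$.

**Lemma B.3.** *Every continuous function of $y_1,\dots,y_n$ is a limit of elements of $\mathcal O$, uniformly on the set where all $|z_j|\le B$ and all $v_j\in V$.*

*Proof.* Let $\mathcal A$ be the linear space of smooth $G$ with $X_G\mathcal O\subset\mathcal O$. The operator $E=-Z_0$ preserves $\mathcal O$, so $\mathcal A$ contains every $\tilde f(rz+\mu\cdot v+\beta)$. Evaluating both sides on each $z_j$ shows that
$$EX_G-X_GE=X_{z\partial_zG-G}.$$
Hence $\mathcal A$ is closed under $z\partial_z$, and therefore under $z^k\partial_z^k$, which is a polynomial in $z\partial_z$. Since $r\ne0$, it contains every term of the series
$$\tilde f(\omega z+\mu\cdot v+\beta)=\sum_{k\ge0}\frac{(\omega-r)^k}{k!}\,z^k\tilde f^{(k)}(rz+\mu\cdot v+\beta),\qquad \omega\in\mathbb R.$$
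Because $\tilde f$ is entire, this series and its $z$-derivative converge uniformly on $[-B,B]\times V$. Neither $\tilde f$ nor $\tilde f'$ is a polynomial. By Theorem A.1, both $\mathcal A$ and $\partial_z\mathcal A$ are dense in $C([-B,B]\times V)$. For the second space, divide by $\omega\ne0$ and obtain $\omega=0$ by continuity.

We now induct on $n$, starting from the constants. Take $G_1,\dots,G_n\in\mathcal A$ and all $\lambda_i=0$ in (4). The left side is in $\mathcal O$, and $Q_n$ is in the closure of $\mathcal O$ by induction. So the product in (4) is in the closure too. Its factors range over dense sets, so by Stone–Weierstrass these products span a dense space of functions of $y_1,\dots,y_n$. ∎

From now on, $t_0\in(0,T)$ is chosen so that no tap is a multiple of $T$. This excludes only countably many values.

**Proposition B.4.** *For every $\tau>0$, every program and every continuous $\Psi$, the functional $u\mapsto\Psi(y_1,\dots,y_n)$ lies in $\overline{\mathcal R}$.*

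*Proof.* Choose $P\in\mathcal O$ within $\eta$ of $\Psi$ by Lemma B.3. Let $n'$ bound the lengths of its words, and take $a_1\cdots a_K$ from Lemma B.1.

For small $\theta$, each window $[t_j,t_j+K\theta)$ with $j\le n'$ lies in one cycle. Modulo $T$, any two of these windows are equal or disjoint. We can therefore overwrite the program periodically so that it uses this word in every window. By (3), the tap values change by $O(\theta)$.

By Lemma B.1 and the uniform continuity of $\Psi$, an affine readout of the new state is within $\eta+o(1)$ of the original functional as $\theta\to0$. Proposition 3.2(a) completes the proof. ∎

If $\tau\le T$, every cycle contains a tap, so every $u_k$ equals some $v_j$. Continuous functions of finitely many inputs are dense in $C(\mathcal U)$, and $C(\mathcal U)$ is dense in $L^p(\mathbb P)$. This proves Theorem 3.1 for $\tau\le T$.

## C Extension to longer delays

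Let $\Delta=\tau-T\in(0,T)$. By density, assume that $H$ is continuous and depends only on $u_0,\dots,u_m$.

Call $j$ a *gap* if $[t_{j+1},t_j]$ contains a whole cycle. Writing $p_j=t_j\bmod T\in(0,T)$, this happens exactly when $p_j<\Delta$. The interval of a gap carries $v_j$, $v_{j+1}$ and exactly one skipped input. The interval of any other index carries only $v_j$ and $v_{j+1}$.

### C.1 Fingerprints: proof of Theorem 3.1(b)

Averaging provides only nonnegative coefficients. We first show that these suffice.

**Lemma C.1.** *The functions $c+\sum_i\lambda_if(\mu_i\cdot v+\beta_i)$, with $c\in\mathbb R$ and $\lambda_i\ge0$, are dense in $C(V)$.*

*Proof.* These functions form a convex cone. If it is not dense, Hahn–Banach gives a nonzero signed measure $\nu$ on $V$ with total mass zero and
$$F(\mu,\beta):=\int f(\mu\cdot v+\beta)\,d\nu(v)\ge0\quad\text{for all }\mu,\beta.$$
Let $\phi_M(t)=\int(1-|\beta|/M)_+\,f(t+\beta)\,d\beta$. Then
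$$|\phi_M''(t)|=\frac{|f(t+M)-2f(t)+f(t-M)|}{M}\le\frac{4B}M.$$
Consequently, for fixed $\mu$,
$$\int\Big(1-\frac{|\beta|}M\Big)_+\big[F(\mu,\beta)+F(-\mu,\beta)\big]d\beta=\int\big[\phi_M(\mu\cdot v)+\phi_M(-\mu\cdot v)-2\phi_M(0)\big]d\nu=O(1/M).$$
The integrand on the left is continuous, nonnegative and nondecreasing in $M$. Hence $F\equiv0$. Theorem A.1 now gives $\nu=0$, a contradiction. ∎

**Lemma C.2.** *For all continuous $g:V\to\mathbb R$ and $\Psi:\mathbb R^{m+1}\to\mathbb R$, the functional $\Psi(g(u_0),\dots,g(u_m))$ lies in $\overline{\mathcal R}$.*

*Proof.* By Lemma C.1, and by absorbing an affine map into $\Psi$, we may assume that $g=\Gamma(0,\cdot)$ with $\Gamma\in\mathcal G$. Choose $t_0\in(\Delta,T)$, so that every gap satisfies $j\ge1$.

Use the constant program $\alpha\Gamma$, which lies in $\mathcal G$ for $0<\alpha<1$. Its state is $O(\alpha)$, so $\dot x=-x+\alpha g(\bar u)+O(\alpha^2)$. If the gap $j$ skips $u_k$, integration over $[t_{j+1},t_j]$ gives
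$$\frac{z_j-e^{-\tau}z_{j+1}}\alpha=A_1g(v_j)+A_2g(u_k)+A_3g(v_{j+1})+O(\alpha),$$
with positive constants $A_1,A_2,A_3$ independent of $\alpha$ and $u$.

Thus each $g(u_k)$ with $k\le m$, whether skipped or not, is within $O(\alpha)$ of a continuous function of finitely many $y_j$. Apply Proposition B.4 and let $\alpha\to0$. ∎

We now use the grid indicator function of [14]. Partition $V$ into boxes $I_1,\dots,I_M$ so small that $H$ varies by at most $\eta$ on each product of $m+1$ boxes. Each $I_l$ is an increasing union of compact boxes $I_l^\delta$ as $\delta\downarrow0$. Choose a continuous $g$ with $g=l$ on $I_l^\delta$.

Next choose a continuous $\Psi$, bounded by $\|H\|_\infty$, such that $\Psi(l_0,\dots,l_m)$ is a value of $H$ on $I_{l_0}\times\dots\times I_{l_m}$. Then
$$|\Psi(g(u_0),\dots,g(u_m))-H(u)|\le\eta$$
unless some $u_k$ with $k\le m$ lies outside $\bigcup_lI_l^\delta$. The probability of this event tends to zero with $\delta$, and the error on it is at most $2\|H\|_\infty$. Lemma C.2 completes the proof. ∎

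### C.2 Proof of Theorem 3.1(a)

Assume $d\Delta<T$ and choose $t_0\in(d\Delta,T)$. For $j<d$ we have $p_j=t_0-j\Delta>\Delta$, so every gap satisfies $j\ge d$. If $j$ is a gap and $1\le i<d$, then $p_{j-i}=p_j+i\Delta\in(\Delta,T)$, so $j-i$ is not a gap.

Let $\chi(t)$ be $T$-periodic and equal to the $l$-th basis vector of $\mathbb R^d$ on the $l$-th of $d$ equal parts of the period. Fix $\zeta_0$ with $\tilde f'(\zeta_0)\ne0$. For $\lambda\in(0,1)$ and $\alpha>0$, set $\bar x=\lambda\tilde f(\zeta_0)$ and use the program
$$G_t(z,v)=\lambda\tilde f\big(\zeta_0+r(z-\bar x)+\alpha\,\chi(t)\cdot v\big).$$
At $\alpha=0$ the state is $\bar x$, so (3) gives $x-\bar x=O(\alpha)$. Put $\rho=\lambda r\tilde f'(\zeta_0)$, which satisfies $0<|\rho|\le\lambda\kappa$. Taylor's formula and the contraction estimate give, for fixed $\lambda$,
$$\frac{x-\bar x}{\alpha\lambda\tilde f'(\zeta_0)}=\xi+O(\alpha),\qquad\dot\xi(t)=-\xi(t)+\rho\,\xi(t-\tau)+\chi(t)\cdot\bar u(t),\tag{5}$$
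where $\xi$ is the bounded solution and $|\xi|\le1/(1-\kappa)$.

For $s\in[0,\tau]$, put
$$W_j(s)=e^s\xi(t_{j+1}+s),\qquad F_j(s)=e^s(\chi\cdot\bar u)(t_{j+1}+s).$$
Then $W_j'=\rho W_{j+1}+F_j$. Let the gap $j$ skip $u_k$. For $0\le i<d$, integrating $i+1$ times gives
$$W_{j-i}(\tau)=\sum_{a=0}^i\rho^a\left[\frac{\tau^a}{a!}W_{j-i+a}(0)+\int_0^\tau\frac{(\tau-s)^a}{a!}F_{j-i+a}(s)\,ds\right]+O(|\rho|^{i+1}),$$
with a constant independent of $\lambda$.

Since $j-i\ge1$, all the boundary values here are multiples of $\xi(t_1),\xi(t_2),\dots$. The integrals with $a<i$ involve only inputs seen at taps. The integral with $a=i$ involves $v_j$, $v_{j+1}$ and $u_k$. Dividing by $\rho^i$, we express
$$\sum_{l=1}^dM_{il}\,u_k^l,\qquad M_{il}=\int_{J_l}(\tau-s)^ie^s\,ds,$$
as a linear function of these tap values, up to $O(|\rho|)$. Here $J_1,\dots,J_d$ are the $d$ parts of the skipped cycle, in the coordinate $s$.

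The matrix $M$ is invertible. Otherwise a nonzero polynomial of degree less than $d$ would have zero weighted mean on $d$ disjoint intervals, and hence $d$ distinct roots.

Choose $\lambda$ small, and then $\alpha$ small in (5). Every $u_k$ with $k\le m$ is then uniformly as close as we wish to an affine function of finitely many $y_j$. Project these estimates onto $V$, substitute them into $H$, and apply Proposition B.4. ∎

## D Random masks: proof of Theorem 3.3

Since $\tau=T$, we have $v_j=u_j$. By Stone–Weierstrass, we may assume that $H$ is a polynomial in finitely many inputs. Define
$$G_k(z,v)=v^kf^{(k)}(rz+b),\qquad Y_0=X_{G_0}-E,\qquad Y_k=X_{G_k}\quad(k\ge1).$$

Evaluate (4) at $z_0=z_1=\dots=x^*$. If $k_n\ge1$, then $Y_{k_n}\cdots Y_{k_1}z_0$ becomes
$$r^{n-1}f^{(k_n)}(\zeta)\prod_{j<n}f^{(k_j+1)}(\zeta)\cdot v_0^{k_1}\cdots v_{n-1}^{k_n}$$
plus a polynomial in $v_0,\dots,v_{n-2}$. The displayed coefficient is nonzero. By induction on $n$, every polynomial in the inputs is a linear combination of these expressions and $1$. Hence, for some $q$, we have $H(u)=P(x^*,u)$, where $P$ is a linear combination of $1$ and words in $Y_0,\dots,Y_{q-1}$ applied to $z_0$.

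Let $|A|\ge q$. By Vandermonde's determinant, there are weights with $\sum_{a\in A}\omega_{k,a}a^i=k!\,\delta_{ik}$ for $0\le i,k<q$. Taylor's formula gives
$$\gamma^{-k}\sum_{a\in A}\omega_{k,a}\,Z_{f(rz+\gamma av+b)}=X_{G_k+O(\gamma)}-\delta_{k0}E,$$
where the $O(\gamma)$ bound also holds for each $z$-derivative on $[-B,B]\times V$.

Substitute these operators for the $Y_k$ in $P$. The result $P_\gamma=P+O(\gamma)$ is a linear combination of $1$ and functions $Z_wz_0$ over the alphabet $\{f(rz+\gamma av+b):a\in A\}$. By (3), every mask with values in $\gamma A$ has $x=x^*+O(\gamma)$. So $P_\gamma(z,v)=H(u)+O(\gamma)$ at the taps, uniformly over these masks.

Fix $\gamma$ so that this error is at most $\epsilon/2$, and take the word of length $K$ that Lemma B.1 provides for $P_\gamma$. Almost surely it occurs in the random sequence, at positions $i_0+1,\dots,i_0+K$ for some $i_0\ge1$.

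For $N>i_0+K$, set $\theta=T/N$ and $t_0=i_0\theta$. Since $\tau=T$, the mask uses this word at every tap. Lemma B.1 gives a readout with error at most $\epsilon/2+O_\gamma(1/N)$. ∎

## E Proof of Proposition 2.1

For $t\in[0,T]$, equation (1) gives
$$x(t)=e^{-t}x(0)+\int_0^te^{s-t}f\big(rx(s-\tau)+\mu(s)\cdot u_0+\beta(s)\big)\,ds.\tag{6}$$
The first term does not depend on $u_0$. The integrand does not depend on $u_1$ when $s-\tau\le-T$.

(a) If $\tau\ge2T$, the last condition always holds. So $R$ is the sum of a function independent of $u_0$ and a function independent of $u_1$. Hence $\mathbb E[R\,u_0^1u_1^1]=0$, and
$$\mathbb E|u_0^1u_1^1-R|\ge\mathbb E\big[(u_0^1u_1^1-R)\,u_0^1u_1^1\big]=1.$$

(b) Set $u_3=u_4=\dots=0$. Then $x(-T)$ is a continuous real function of $u_2$. Since $d\ge2$, the intermediate value theorem gives a unit vector $w$ for which this function takes the same value at $w$ and $-w$. With $e_1$ the first basis vector, consider
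$$D(u_2)=R(e_1,w,u_2)-R(e_1,0,u_2)-R(0,w,u_2)+R(0,0,u_2).$$

Only times $s$ with $s-\tau\in(-T,T-\tau]$ contribute to $D$ in (6). On this interval, $x$ is determined by $x(-T)$, by $u_1$, and by the state up to time $T-2\tau\le-2T$. The last of these does not depend on $u_2$. Hence $D(w)=D(-w)$.

For the target $u_0^1\langle u_1,u_2\rangle$, the two corresponding differences are $1$ and $-1$. So one of the eight inputs involved has error at least $2/8=1/4$.

(c) On the input $(v,0,0,\dots)$, the state equals $x^*$ up to time $0$. Since $\tau\ge T$, the integrand in (6) is $e^{s-t}f(\zeta+\mu(s)\cdot v)$. Thus $R(v,0,0,\dots)$ lies in the span of $1$ and the $q$ functions $f(\zeta+\mu\cdot v)$. ∎
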